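# Just Enough Sparsity: The Critical Ratio for Detection in Massive Noisy Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How strongly must a wavelet basis compress an event before unreliable sensors can detect it? Suppose an event activates $k$ of $p$ sensors and has $s$ non-zero Haar coefficients, and each sensor errs with probability $\pi=(1-\theta)/2$. Faulkner, Liu and Krause bounded both error rates by $2p\exp(-\theta^2k/2s)$. For every Haar basis, we improve this to $(4\exp(-\theta^2k/2s))^s$. For the balanced Haar basis, we then find the exact detection boundary. There is a critical value of $k/s$, given by a variational formula that involves a Rényi divergence. Above it, a linear-time test succeeds. Below it, no test succeeds unless counting the alarms already does, and for sparse events every test is asymptotically powerless. The same formula governs the decay of the optimal error above the boundary.

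**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Haar wavelets, event detection, detection boundary, minimax testing, Rényi divergence

## 1. INTRODUCTION

A weak earthquake reaches few sensors of a large network. When the sensors are unreliable, it barely changes the total number of alarms, or *picks*. The affected sensors do tend to lie close together, so the event can often be described by a few coefficients of a Haar basis built from a hierarchical clustering.

Faulkner, Liu and Krause [9], building on Singh, Nowak and Calderbank [17], turned this observation into a guarantee. Consider a pattern with $k=p^{1-\alpha}$ active sensors and $s=p^{1-\beta}$ non-zero coefficients, and put $\theta=1-2\pi$. Their main theorem bounds the false positive and false negative rates of a test on the largest empirical coefficient:

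$$\mathrm{FPR},\ \mathrm{FNR}\le 2p\exp\Big(-\frac{\theta^2}{2}\cdot\frac ks\Big).\tag{1}$$

This bound is informative only if the *sparsification ratio* $k/s$ exceeds $2\theta^{-2}\ln p$, and it comes with no converse. It leaves open how large the ratio must be and how small the errors can be.

Our first contribution removes the factor $\ln p$ from the requirement and multiplies the error exponent by $s$, for every hierarchy. Our second and main contribution identifies the necessary and sufficient ratio, including its leading constant, for the balanced hierarchy. That is the case of equal-size merges treated in the proof in [9]. The hard events in our lower bound are random Cantor-like sets. The optimal detector counts the subtrees in which noise has made part of the event unusually visible.

The paper provides:

- A finite-network bound for every Haar basis, whose exponent in the setting of (1) equals that of a detector that knows the pattern (Theorem 1).
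- The exact critical ratio for the balanced basis, attained in linear time (Theorem 2).
- Upper and lower bounds on the decay of the optimal error above the critical ratio (Theorem 3).

## 2. PROBLEM STATEMENT

**Noisy picks.** An event is a vector $\mathbf x\in\{0,1\}^p$, and $|\mathbf x|=\|\mathbf x\|_0$. We observe $\mathbf y$, obtained by flipping each entry of $\mathbf x$ independently with known probability $\pi\in(0,1/2)$. Write $\mathbb P_{\mathbf x}$ for the law of $\mathbf y$ and $L_{\mathbf x}=d\mathbb P_{\mathbf x}/d\mathbb P_0$. For a prior $\nu$ on patterns, put $L_\nu=\mathbb E_\nu L_{\mathbf x}$. Throughout, $\log$ has base 2.

**Haar bases.** A hierarchy is a binary tree whose leaves are the sensors. A node $v$ with children $l,r$ gives a unit vector $\mathbf b_v\propto \mathbb 1_l/|l|-\mathbb 1_r/|r|$. These vectors and the constant unit vector form the basis $\mathbf B$. The *cost* of a pattern is

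$$c(\mathbf x)=1+\#\{v:\mathbf b_v^T\mathbf x\neq0\},$$

which equals $\|\mathbf B^T\mathbf x\|_0$ for $\mathbf x\ne0$. The hierarchy is *balanced* if it is a complete binary tree.

**Minimax risk.** We test $\mathcal H_0:\mathbf x=0$ against $\mathcal H_1:\mathbf x\in\mathcal X(k,s)$, where

$$\mathcal X(k,s)=\{\mathbf x\in\{0,1\}^p:\ |\mathbf x|\ge k,\ \|\mathbf B^T\mathbf x\|_0\le s\}.$$

The risk of a test is its FPR plus its largest FNR on this class, and $R^*$ is the least risk of any randomized test. Extra noise can be simulated, so $R^*$ is non-increasing in $\theta$.

**Growing networks.** Theorems 2 and 3 concern balanced hierarchies with $p=2^\ell\to\infty$ and

$$k=p^{1-\alpha+o(1)},\qquad s=p^{1-\beta+o(1)},\qquad \pi\in[\pi_0,\tfrac12).\tag{2}$$

Here $0<\alpha\le\beta<1$ and $\pi_0>0$ are fixed. The error rate $\pi$ may depend on $p$ and may tend to $1/2$.

## 3. DETECTING SPARSIFIABLE EVENTS

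We state the results here and prove them in the appendix.

**A bound for every hierarchy.** The non-zero coefficients of a binary pattern nearly form a connected subtree. Their positions therefore take only $O(s)$ bits to describe, whatever the size of the network.

**THEOREM 1.** *For every hierarchy, every $\pi\in(0,1/2)$ and all $k,s\ge1$, a test using $O(p)$ operations satisfies, on all of $\mathcal X(k,s)$,*

$$\mathrm{FPR},\ \mathrm{FNR}\ \le\ 4^s(1-\theta^2)^{k/2}\ \le\ \Big(4\exp\Big(-\frac{\theta^2}{2}\cdot\frac ks\Big)\Big)^{s}.$$

Under the hypotheses of (1), $\theta$ is bounded away from zero and $s=o(k)$. Our bound is then $(1-\theta^2)^{(1/2-o(1))k}$. This is the Chernoff exponent for testing a *known* pattern with $k$ active sensors [5], so it cannot be improved.

**The critical ratio.** For $t\in(0,1]$, measure the visibility of a prior by its Rényi divergence of order $1+t$:

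$$D_t(\nu)=\tfrac1t\log\mathbb E_0L_\nu^{1+t}.$$

For $n$ a power of two, let $\nu$ range over all priors on a balanced network of $n$ sensors, and define

$$\rho_{t,n}=\max_\nu\frac{\mathbb E_\nu|\mathbf x|}{\mathbb E_\nu c(\mathbf x)+D_t(\nu)},\qquad \rho_t=\sup_n\rho_{t,n}.\tag{3}$$

The number $\rho_t$ depends only on $t$ and $\pi$. Intuitively, the denominator charges one coefficient for each bit of visibility, because placing a pattern in a random half of a network twice as large adds one coefficient and conceals one bit.

**THEOREM 2.** *Assume (2), fix $\epsilon\in(0,1)$, and let $\sigma=\min\{1,(1-\beta)/\alpha\}$.*

*(a) If $k/s\ge(1+\epsilon)\rho_\sigma$, a test using $O(p)$ operations has risk tending to $0$.*

*(b) Suppose $k/s\le(1-\epsilon)\rho_\sigma$. If $\alpha+\beta>1$, then $R^*\to1$. If $\alpha+\beta\le1$, then $R^*\to0$ if and only if $\theta k/\sqrt p\to\infty$, and in that case the total pick count suffices.*

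Events are called sparse in [9] when $\alpha>1/2$. This forces $\alpha+\beta>1$, so for sparse events the risk drops from 1 to 0 at $k/s=\rho_\sigma$.

**Errors above the boundary.** The other values of $t$ describe how quickly the risk decays.

**THEOREM 3.** *Assume (2), fix $t\in(0,1]$ and $\epsilon\in(0,1)$, and let $\xi_t=1-\beta-\alpha t$.*

*(a) If $k/s\ge(1+\epsilon)\rho_t$ and $0<\xi<\xi_t$, a test using $O(p)$ operations has risk at most $\exp(-p^\xi)$ for large $p$.*

*(b) If $k/s\le(1-\epsilon)\rho_t$ and $\xi>\max\{\xi_t,0\}$, then $R^*\ge\exp(-p^\xi)$ for large $p$. If moreover $\xi_t<0$, then $R^*\to1$.*

**Evaluating the critical ratio.** The visibility of a single active sensor is

$$d_t=\tfrac1t\log\big[(1-\pi)^{1+t}\pi^{-t}+\pi^{1+t}(1-\pi)^{-t}\big].$$

**PROPOSITION 1.** *For $t\in(0,1]$:*

*(i) $1/d_t<\rho_t\le4/d_t$.*

*(ii) For $\delta\in(0,1/4]$ there is $\Lambda$, depending only on $\delta$, such that $\rho_{t,n}\le\rho_t\le\frac{1+3\delta}{1-2\delta}\rho_{t,n}$ whenever $n\theta^2\ge\Lambda$.*

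*(iii) $\log\rho_t$ is non-increasing in $t$. It is continuous at each $t$, uniformly in $\pi\in[\pi_0,1/2)$.*

By (ii), a finite-dimensional optimization gives $\rho_t$ to any accuracy. By (i), $\rho_t$ has order $\theta^{-2}$ under (2), so the detection threshold lies at

$$\theta^2k\asymp\min\{s,\ p/k\}.$$

A single large, fully active cluster gives a ratio tending to $1/d_t$ in (3). The strict inequality in (i) shows that such clusters are not the hardest events.

## 4. LOCAL SCORE LEARNING

The detector for Theorems 2 and 3 first scores small groups of sensors. Fix $t\in(0,1]$ and an accuracy $\delta\in(0,1/4]$, and put

$$\gamma=\frac t{1+t},\qquad C_\delta=2-\log\big(\delta(1-2^{-\delta})\big),\qquad \Lambda=2^{1+(C_\delta+4)/\delta}.$$

Let $n$ be the power of two with $\Lambda\le n\theta^2<2\Lambda$, and write $\hat\rho=\rho_{t,n}$. A *cell* is a node with $n$ sensors.

**Least visible mixtures.** For each integer $j\ge1$, let

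$$\mathcal X_j=\{\mathbf x\in\{0,1\}^n:\ |\mathbf x|/\hat\rho-c(\mathbf x)\ge j\}.$$

If this set is non-empty, let $\nu_j$ minimize the convex function $\mathbb E_0L_\nu^{1+t}$ over priors on $\mathcal X_j$. Put $W_j=L_{\nu_j}^{1+t}/\mathbb E_0L_{\nu_j}^{1+t}$. Put $W_j=0$ if $\mathcal X_j$ is empty, and $W_0=1$.

**The score.** The score of a cell is

$$W=(1-2^{-\delta})\sum_{j\ge0}2^{-\delta j}W_j.\tag{4}$$

It satisfies $\mathbb E_0W\le1$ and $W\ge1-2^{-\delta}$.

## 5. IMPLEMENTATION IN WSN

### 5.1 Offline Training

Only the priors $\nu_j$ need to be prepared, and all cells share them. By (8) and (9) below, the number of these priors and the size of $\mathcal X_1$ are bounded in terms of $\delta$ and $\pi_0$. A cell can therefore evaluate $W$ in $O(n)$ real operations. The constants grow very quickly as $\delta\to0$. The test of Theorem 1 needs no training.

### 5.2 Online Detection

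Both detectors make one pass from the leaves to the root, using $O(p)$ operations.

**Any hierarchy.** Let $a(1)=1/(2\pi)$ and $a(0)=1/(2-2\pi)$. Sensor $i$ sends $F_i=a(y_i)$ and $G_i=0$. A node $v$ with children $l,r$ sends

$$F_v=F_lF_r,\qquad G_v=\frac{F_l+F_r+(1+F_l)G_r+(1+F_r)G_l}{16}+G_lG_r.\tag{5}$$

The root declares an event if $(F+G)/16\ge4^{-s}(1-\theta^2)^{-k/2}$.

**Near the critical ratio.** Each cell $u$ sends its score $S_u=W(\mathbf y_u)$. Each higher node sends

$$S_v=\tfrac{1-\delta}{2}(S_l+S_r)+\delta S_lS_r.\tag{6}$$

By independence, $\mathbb E_0S_v\le1$. Put $K=p/k$, $\mu=\theta^2k$, and

$$\kappa=\log\tfrac2{1-\delta}\in[1,1+2\delta],\qquad \lambda=(1+t)(\log K+3\delta\ell),\qquad \tau=\mu\,2^{-\gamma\lambda}p^{-\delta/2}.$$

A node at height $h\ge1$ above the cells *fires* if

$$\log S_v\ge\lambda-\kappa h-\ell^{2/3}.\tag{7}$$

Higher nodes are fewer, so they can use lower thresholds. An event is declared if at least $\tau$ nodes of the same height fire.

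## 6. RELATED WORK

**Wavelet detection.** The closest results are (1) and its Gaussian predecessor [17]. Both are sufficient conditions with a logarithmic factor. Sharpnack, Krishnamurthy and Singh study patterns with a small graph cut, using spanning tree wavelets [15] and a relaxed scan statistic [16]. Their lower bounds concern that different class and do not give leading constants.

**Sparse mixtures.** Sharp boundaries for unstructured signals are due to Ingster [10], Donoho and Jin [8], and Cai and Wu [4]. Kou and Walther [12] find the boundary for randomly placed blocks of a common length in Gaussian noise. Counting threshold exceedances at each scale, as (7) does, follows [8, 12]. The additional difficulty here is that a coefficient budget permits arbitrary nested shapes, whose parts share coefficients. Error decay for unstructured signals is studied in [13, 14].

**Methods on trees.** It is well known that tree structure saves a logarithm when counting supports [3]. Recursions (5) and (6) are variants of context-tree weighting [18], and Theorem 1 is a short application of these two ideas. Related recursions appear in depinning models [7]. Random priors and second moments give the lower bounds in [1, 2], and moments of order between one and two are classical for random cascades [11]. The first-order argument for (4) is the Rényi analogue of Csiszár's information projection [6]. We also use Cramér's exponential tilting. To our knowledge, formula (3) and Theorems 2 and 3 are new.

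## 7. CONCLUSIONS

A sparsification ratio of order $\theta^{-2}$ suffices for detection with any Haar basis. For the balanced basis and sparse events, the exact requirement is $\rho_\sigma$, and one pass of in-network aggregation attains it.

We have no closed form for $\rho_t$ and have not shown that it decreases strictly in $t$. The exact boundary for a given unbalanced hierarchy also remains open.

## APPENDIX

The letter $C$ denotes positive constants that depend only on $\pi_0,\epsilon,\delta,t$. After the proof of Theorem 1, all hierarchies are balanced.

### Proof of Theorem 1

Let $\Pi_{\mathbf x}=\prod_{i:x_i=1}a(y_i)$. Then $\mathbb E_0\Pi_{\mathbf x}=1$ and $\mathbb E_{\mathbf x}\Pi_{\mathbf x}^{-1}=(4\pi(1-\pi))^{|\mathbf x|}=(1-\theta^2)^{|\mathbf x|}$.

Suppose a binary pattern is non-constant on $v$ and constant on at least one child. Then the two child averages differ, so the coefficient at $v$ is non-zero. These are exactly the cases that receive the factor $1/16$ in (5). By induction,

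$$G_v=\sum_{\mathbf x\text{ non-constant on }v}w_v(\mathbf x)\Pi_{\mathbf x},\qquad w_v(\mathbf x)\ge16^{1-c(\mathbf x)}.$$

Also $\mathbb E_0G_v\le1/4$ by induction, since $(2+4\cdot\frac14)/16+(\frac14)^2=\frac14$. Adding the two constant patterns gives

$$\sum_{\mathbf x}16^{-c(\mathbf x)}\le1.\tag{8}$$

The root statistic $T=(F+G)/16$ satisfies $\mathbb E_0T\le1$, and $T\ge16^{-s}\Pi_{\mathbf x}$ for every $\mathbf x\in\mathcal X(k,s)$. Let $\eta=4^s(1-\theta^2)^{k/2}$. Markov's inequality gives

$$\mathbb P_0(T\ge1/\eta)\le\eta,\qquad \mathbb P_{\mathbf x}(T<1/\eta)\le\eta^{-1}16^s(1-\theta^2)^k=\eta.\qquad\square$$

### Proof of Proposition 1

**LEMMA 1.** *Suppose $S\ge0$, $\mathbb E_0S\le1$, and $\mathbb E_{\mathbf x}S^\gamma\ge2^{\gamma f(\mathbf x)}$ for all $\mathbf x$. Then $D_t(\nu)\ge\mathbb E_\nu f$ for every prior $\nu$.*

*Proof.* The exponents $1+t$ and $1/\gamma$ are conjugate. By Hölder's and Jensen's inequalities,

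$$2^{\gamma D_t(\nu)}=\|L_\nu\|_{1+t}\ge\mathbb E_0[L_\nu S^\gamma]\ge2^{\gamma\mathbb E_\nu f}.\qquad\square$$

**Part (i).** We have $\mathbb E_0L_{\mathbf x}^{1+t}=2^{td_t|\mathbf x|}$. Take

$$S=\sum_{\mathbf x}16^{-c(\mathbf x)}2^{-td_t|\mathbf x|}L_{\mathbf x}^{1+t}.$$

By (8), $\mathbb E_0S\le1$. Keeping only the term of $\mathbf x$ shows that Lemma 1 applies with $f(\mathbf x)=d_t|\mathbf x|-4c(\mathbf x)$. Since $D_t\ge0$, this gives $\rho_t\le4/d_t$.

For the strict lower bound, take eight subtrees of $m$ sensors each. Let $\nu$ be uniform on the 70 patterns that fill exactly four of them and vanish on the others. At depths 0, 1 and 2, a given coefficient is non-zero for 34, 44 and 40 of these patterns, respectively. Hence

$$\mathbb E_\nu c=1+\frac{34+2\cdot44+4\cdot40}{70}<6<\log70.$$

Subadditivity of $z^t$ and the bound $\mathbb E_0[L_{\mathbf x}L_{\mathbf x'}^t]\le2^{td_t\mathbf x^T\mathbf x'}$ give

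$$\mathbb E_0L_\nu^{1+t}\le70^{-t}\big(2^{4mtd_t}+69\cdot2^{3mtd_t}\big).$$

So $D_t(\nu)\le4md_t-\log70+o(1)$ as $m\to\infty$. The ratio in (3) therefore exceeds $1/d_t$ for large $m$.

**Bounds on one cell.** Pinsker's inequality and the monotonicity of Rényi divergence in its order give

$$2\theta^2\le d_t\le d_1=\log\Big(1+\frac{\theta^2}{\pi(1-\pi)}\Big)\le C\theta^2.$$

The all-ones pattern gives $\hat\rho\ge n/(1+nd_t)$. The likelihood ratio of one sensor has null mean 1 and differs from 1 by at most $\theta/\pi_0$, so its third moment is at most $1+C\theta^2$. Together with (i), these facts give

$$\Lambda/2\le n/\hat\rho\le C,\qquad \mathbb E_0L_{\mathbf x}^3\le C\quad\text{for }\mathbf x\in\{0,1\}^n.\tag{9}$$

The constants in (9) do not depend on $t$, and the bound $\Lambda/2\le n/\hat\rho$ holds for every $\pi$.

**Gains.** Fix a pattern $\mathbf x\ne0$ on a network with at least $n$ sensors. Let $A_{\mathbf x}$ be the set of cells $u$ with $\mathbf x_u\ne0$. For these cells, put

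$$Y_u=\log(\delta S_u),\qquad g_u=\tfrac1\gamma\log\mathbb E_{\mathbf x}2^{\gamma Y_u}-1.$$

For $A\subseteq A_{\mathbf x}$ lying under $v$, let $N(v,A)$ be the number of non-cell nodes in the union of the paths from $v$ to $A$. Define

$$\Gamma(v,A)=\sum_{u\in A}g_u-\kappa N(v,A),\qquad \Gamma(v,\emptyset)=0.$$

If $A\neq\emptyset$, the union of paths branches at exactly $|A|-1$ nodes. Expand (6), keeping the product term at those nodes and the appropriate linear term at the others. This gives

$$\log S_v\ge\sum_{u\in A}Y_u-\kappa N(v,A).\tag{10}$$

**LEMMA 2.** $\Gamma(\mathrm{root},A_{\mathbf x})\ge(1-2\delta)|\mathbf x|/\hat\rho-(1+3\delta)c(\mathbf x)$.

*Proof.* We first bound $g_u$. The definition of $\hat\rho$ gives $D_t(\nu_j)\ge j$. For $\mathbf z\in\mathcal X_j$, moving $\nu_j$ toward the point mass at $\mathbf z$ cannot decrease the objective. Differentiating gives $\mathbb E_{\mathbf z}L_{\nu_j}^t\ge\mathbb E_0L_{\nu_j}^{1+t}$, and hence

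$$\mathbb E_{\mathbf z}W_j^\gamma\ge\big(\mathbb E_0L_{\nu_j}^{1+t}\big)^{1-\gamma}=2^{\gamma D_t(\nu_j)}\ge2^{\gamma j}.$$

In (4), keep only the term with $j=\max\{0,\lfloor|\mathbf x_u|/\hat\rho-c(\mathbf x_u)\rfloor\}$. This yields

$$g_u\ge(1-\delta)|\mathbf x_u|/\hat\rho-c(\mathbf x_u)-C_\delta.$$

Write $A=A_{\mathbf x}$. Each non-branching node counted by $N(\mathrm{root},A)$ has activity in exactly one child, so its coefficient is non-zero. Hence $N(\mathrm{root},A)+\sum_{u\in A}c(\mathbf x_u)\le c(\mathbf x)+2|A|$, and

$$\Gamma(\mathrm{root},A)\ge(1-\delta)|\mathbf x|/\hat\rho-(1+2\delta)c(\mathbf x)-(C_\delta+4)|A|.$$

It remains to bound $|A|$. Descend from a cell $u\in A$, always entering a child with the most active sensors. The density of active sensors at most doubles at each step, stays the same where the coefficient is zero, and ends at 1. Thus $c(\mathbf x_u)-1\ge\log(n/|\mathbf x_u|)$. Using $z\ge\log z$ and (9),

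$$c(\mathbf x_u)-1+|\mathbf x_u|/\hat\rho\ \ge\ \log(n/\hat\rho)\ \ge\ (C_\delta+4)/\delta.$$

Summing over $u$ gives $(C_\delta+4)|A|\le\delta(c(\mathbf x)+|\mathbf x|/\hat\rho)$. $\square$

**Part (ii).** By (10) and independence of the cells,

$$\tfrac1\gamma\log\mathbb E_{\mathbf x}S_{\rm root}^\gamma\ge\Gamma(\mathrm{root},A_{\mathbf x})+1\qquad(\mathbf x\ne0).$$

So Lemma 1 applies to $S=(1+S_{\rm root})/2$, with $f$ equal to the right side of Lemma 2. The case $\mathbf x=0$ holds because $S\ge1/2$ and $f(0)<-1$. We obtain $\rho_{t,n'}\le\frac{1+3\delta}{1-2\delta}\hat\rho$ for every $n'\ge n$.

Placing two independent copies of a prior side by side doubles $\mathbb E|\mathbf x|$ and $D_t$, and at most doubles $\mathbb Ec$. Thus $\rho_{t,n'}$ is non-decreasing in $n'$, and (ii) follows.

**Part (iii).** Monotonicity follows from that of $D_t$. For a prior on one cell, $\psi(t)=\log\mathbb E_0L_\nu^{1+t}$ is convex and non-negative on $[0,2]$. It has $\psi(0)=0$, and $\psi(2)\le C$ by (9). Hence $\psi$ is $C$-Lipschitz on $[0,1]$.

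It follows that $D_t=\psi(t)/t$ is Lipschitz on each interval $[t_0,1]$ with $t_0>0$, uniformly in $\nu$ and $\pi$. The denominator in (3) is at least 1, so the same holds for $\log\rho_{t,n}$. The cell size does not depend on $t$, so (ii) with arbitrarily small $\delta$ proves (iii). $\square$

### Proof of Theorem 3(a)

Choose $\delta$ so small that $1-2\delta>(1+3\delta)/(1+\epsilon)$ and $\xi<\xi_t-4\delta$, and use the test (7). Since $\rho_t\asymp\theta^{-2}$, we have $\mu\ge s/C$. In particular, $n\le p$ for large $p$. Also

$$\tau\ge\mu K^{-t}p^{-4\delta}\ge p^{\xi_t-4\delta-o(1)}.$$

It therefore suffices to bound the risk by $(\ell+1)e^{-\tau}$.

**False positives.** There are $2^{-h}p/n\le2^{-h}K\mu$ nodes at height $h$, and they fire independently. By Markov's inequality and $(1-\gamma)\lambda=\log K+3\delta\ell$, the expected number that fire is at most

$$K\mu\,2^{-\lambda}p^{2\delta+o(1)}=\mu\,2^{-\gamma\lambda}p^{-\delta+o(1)}=o(\tau).$$

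Chernoff's bound and a union bound over heights give $\mathrm{FPR}\le\ell e^{-\tau}$.

**Tilting.** Fix $\mathbf x\in\mathcal X(k,s)$. For $u\in A_{\mathbf x}$, let $\mathbb Q_u$ have density $2^{\gamma(Y_u-g_u-1)}$ with respect to the law of $\mathbf y_u$ under $\mathbb P_{\mathbf x}$. Put

$$r_u=\mathbb E_{\mathbb Q_u}Y_u-g_u,\qquad r(A)=\sum_{u\in A}r_u.$$

The relative entropy of this tilt is $\gamma(r_u-1)$, so $r_u\ge1$. Since $W$ is bounded below and $\gamma\le1/2$, Hölder's inequality and (9) give

$$\mathbb E_{\mathbb Q_u}Y_u^2\le C\,\mathbb E_{\mathbf x_u}W^{2/3}\le C\|L_{\mathbf x_u}\|_3\le C.$$

The lower bound on $W$ also gives $g_u\ge-C$. Consequently

$$|g_u|\le C,\qquad 1\le r_u\le C,\qquad \operatorname{Var}_{\mathbb Q_u}Y_u\le C.\tag{11}$$

**LEMMA 3.** *For large $p$, at least $\mu/(C\ell)$ nodes $v$ of height $h(v)\ge1$ have beneath them a set $A'\subseteq A_{\mathbf x}$ with*

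$$\lambda\le r(A')\le\lambda+C,\qquad \Gamma(v,A')\ge-\kappa h(v).$$

*Proof.* Note that $\lambda\asymp\ell$. Working upward, each node $v$ passes to its parent a set $A_v$ with $r(A_v)<\lambda$ and $\Gamma(v,A_v)\ge0$. A cell $u$ passes $\{u\}$ if $u\in A_{\mathbf x}$ and $g_u\ge0$, and passes $\emptyset$ otherwise. A higher node forms $A=A_l\cup A_r$ and applies the first rule that fits:

1. If $r(A)\ge\lambda$, it becomes *marked* and passes $\emptyset$.
2. If $\Gamma(v,A)<0$, it passes $\emptyset$.
3. Otherwise it passes $A$.

At a marked node, $|A|\le r(A)<2\lambda$, so $\Gamma(v,A)\le C\ell$. Rule 2 discards only negative gain. Writing $A_{\mathbf x}^v$ for the cells of $A_{\mathbf x}$ under $v$, induction gives

$$\Gamma(v,A_{\mathbf x}^v)\le\Gamma(v,A_v)+C\ell\cdot\#\{\text{marked nodes in the subtree of }v\}.$$

At the root, $\Gamma(v,A_v)\le C\ell$. By Lemma 2, the left side is then at least

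$$(1-2\delta)k/\rho_t-(1+3\delta)s\ge\mu/C.$$

Hence at least $\mu/(C\ell)$ nodes are marked.

At a marked node $v$, order $A$ from left to right. Let $A'$ be the shortest initial segment with $r(A')\ge\lambda$, so that $r(A')\le\lambda+C$. Its last cell $u$ has $g_u\ge0$, and the path from $v$ to $u$ contributes $-\kappa h(v)$ to $\Gamma(v,A')$.

The remaining cells of $A'$ lie under the nodes $w$ that hang to the left of this path. Sets are passed on or discarded whole, so the part of $A'$ under such a node is either $A_w$ or empty. Each such part contributes a non-negative amount. $\square$

**False negatives.** Take $v$ and $A'$ from Lemma 3, and let $\mathbb Q=\bigotimes_{u\in A'}\mathbb Q_u$. Since $|A'|\le C\ell$, Chebyshev's inequality and (11) show that the event

$$\Big|\sum_{u\in A'}(Y_u-g_u)-r(A')\Big|\le\ell^{2/3}$$

has $\mathbb Q$-probability at least $1/2$ for large $p$. On this event, (10) gives

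$$\log S_v\ge\Gamma(v,A')+r(A')-\ell^{2/3},$$

so $v$ fires. On the same event, the density of $\mathbb Q$ is at most $2^{\gamma(\lambda+C+\ell^{2/3})}$. Therefore

$$\mathbb P_{\mathbf x}(v\text{ fires})\ge2^{-\gamma\lambda}p^{-o(1)}.$$

Some height contains at least $\mu/(C\ell^2)$ of these nodes. They fire independently, and the expected number that fire is at least $\tau p^{\delta/2-o(1)}$. Chernoff's bound gives $\mathrm{FNR}\le e^{-\tau}$, uniformly in $\mathbf x$. $\square$

### Proof of Theorem 3(b)

**Reduction to a prior.** Let $\nu$ be supported on $\mathcal X(k,s)$. By Hölder's inequality, the power of any test against $\nu$ is at most $(2^{D_t(\nu)}\mathrm{FPR})^\gamma$. So either $\mathrm{FNR}\ge1/2$ or $\mathrm{FPR}\ge2^{-D_t(\nu)-1/\gamma}$. Combining this with Pinsker's inequality,

$$R^*\ge\max\big\{2^{-D_t(\nu)-1/\gamma},\ 1-\sqrt{D_t(\nu)}\big\}.\tag{12}$$

It suffices to construct $\nu$ with $D_t(\nu)\le p^{\xi_t+o(1)}$.

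We may assume $\mu\ge\sqrt s$. Otherwise, increase $\theta$ until $\mu=\sqrt s$, which cannot increase $R^*$. The new $\theta$ tends to 0 and satisfies $k/s=o(\theta^{-2})$, so the hypotheses still hold. They also give $\mu\le Cs$.

**Two operations.** Write $Z=\mathbb E_0L_\nu^{1+t}-1$. Both operations use a power-of-two number of equal subtrees.

*Joining* places independent patterns side by side. Activity adds, cost at most adds, and $1+Z$ multiplies.

*Hiding among $N$* places a pattern in one of $N$ subtrees, chosen uniformly. Activity is unchanged, and cost grows by at most $\log N$. The new likelihood ratio is an average $\bar L$ of copies $L_1,\dots,L_N$ of the old one, independent under $\mathbb P_0$. By symmetry, subadditivity of $z^t$ and Jensen's inequality,

$$\mathbb E_0\bar L^{1+t}=\mathbb E_0[L_1\bar L^t]\le N^{-t}\mathbb E_0L_1^{1+t}+1.$$

Thus

$$Z_{\rm new}\le N^{-t}(1+Z).\tag{13}$$

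When $t=1$, $Z$ is a variance, and $Z_{\rm new}=Z/N$ exactly.

**A seed.** Choose $\delta$ so small that

$$(1-\epsilon)\,\frac{1+2\delta}{1-\delta}\cdot\frac{1+3\delta}{1-2\delta}<1.\tag{14}$$

Let $\nu^*$ attain $\hat\rho$ on one cell. Put $\bar c=\mathbb E_{\nu^*}c$, $D=D_t(\nu^*)$ and $w=\bar c+D$. Then $\mathbb E_{\nu^*}|\mathbf x|=\hat\rho w$. By (9), $1\le w\le C$ and $\hat\rho w\ge n/C$.

Join $m$ copies of $\nu^*$, and condition on

$$|\mathbf x|\ge(1-\delta)m\hat\rho w,\qquad c(\mathbf x)\le(1+\delta)m\bar c.$$

The first condition fails with probability at most $C/m$, by Chebyshev's inequality. The second fails with probability at most $1/(1+\delta)$, by Markov's inequality. For a large constant $m$, both hold with probability at least $\delta/2$. The conditioned prior therefore has $1+Z\le(2/\delta)^22^{tmD}$.

Hide it among $2^h$ subtrees, where $h=\lceil mD+(2/t)\log(2/\delta)\rceil$. By (13), the result has $Z\le1$. Call it *generation 0*. Put $h_0=\lceil2/t\rceil$. If the constant $m$ is large enough, every pattern of generation 0 has $c+h_0\le(1+2\delta)mw$.

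**A Cantor construction.** Form generation $j+1$ by joining two copies of generation $j$ and hiding the pair among $2^{h_0}$ subtrees. By (13), $Z_j\le1$ implies $Z_{j+1}\le2^{-th_0}\cdot4\le1$. The upper bound on $c+h_0$ doubles at each step. So every pattern of generation $j$ satisfies

$$|\mathbf x|\ge a_j:=2^j(1-\delta)m\hat\rho w,\qquad c(\mathbf x)\le c_j:=2^j(1+2\delta)mw.$$

Here $a_j\asymp2^j\theta^{-2}$. Generation $j$ lives on $n_j=nm2^{h+j+jh_0}\le C_12^{jh_0}a_j$ sensors, for a constant $C_1$.

**Filling the network.** Suppose $j$ satisfies

$$\ell^2\le2^j=o(\mu),\qquad 4C_12^{jh_0}\le K.\tag{15}$$

Let $M=\lceil k/a_j\rceil$. Then $M=(1+o(1))k/a_j\le C\mu2^{-j}$. Split the network into $M'=2^{\lceil\log M\rceil}$ equal subtrees. In each of the first $M$, independently hide a copy of generation $j$ among

$$N=\frac{p}{M'n_j}\ge\frac{K}{4C_12^{jh_0}}\ge1$$

positions. This $N$ is a power of two. Leave the other subtrees inactive, and call the resulting prior $\nu$.

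Every pattern drawn from $\nu$ has at least $k$ active sensors. Since $c_j\ge\ell^2$, its cost is at most

$$M(c_j+\ell+1)=(1+o(1))\,\frac{1+2\delta}{1-\delta}\cdot\frac k{\hat\rho}\le s,$$

by Proposition 1(ii) and (14). Hence $\nu$ is supported on $\mathcal X(k,s)$.

Take $j=\lceil2\log\ell\rceil$, which satisfies (15) for large $p$. By (13),

$$D_t(\nu)\le\frac Mt\log(1+2N^{-t})\le\mu K^{-t}p^{o(1)}\le p^{\xi_t+o(1)}.\qquad\square$$

### Proof of Theorem 2

**Part (a).** By Proposition 1(iii), there is a fixed $t<\sigma$ with $k/s\ge(1+\epsilon/2)\rho_t$. Then $\xi_t>0$, and Theorem 3(a) applies.

**Part (b) with $\alpha+\beta>1$.** Here $\sigma<1$. By Proposition 1(iii), there is a fixed $t\in(\sigma,1)$ with $k/s\le(1-\epsilon/2)\rho_t$. Then $\xi_t<0$, and Theorem 3(b) gives $R^*\to1$.

**Part (b) with $\alpha+\beta\le1$.** Here $\sigma=1$, and $\mu/K=\theta^2k^2/p$. Compare the pick count with $p\pi+\theta k/2$. By Hoeffding's inequality, both errors are at most $\exp(-\mu/2K)$. This proves sufficiency.

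For necessity, suppose $\mu/K$ is bounded along a subsequence. Since $s\ge Kp^{-o(1)}$, we may increase $\theta$ as before and assume $\mu\ge K^{2/3}$. The ratio $\mu/K$ stays bounded.

Use the preceding construction with $t=1$ and $h_0=2$, and take the largest $j$ with $4C_14^j\le K$. Then $2^j\asymp\sqrt K$, so (15) holds. The recursion for $Z$ is now exact:

$$Z_{i+1}=\frac{(1+Z_i)^2-1}{4}=\frac{Z_i}{2}\Big(1+\frac{Z_i}2\Big),\qquad Z_0\le1.$$

It gives $Z_i\le(3/4)^i$, and then $2^jZ_j\le\exp(\sum_iZ_i/2)\le e^2$. The final hiding step does not increase $Z$, so

$$D_1(\nu)\le M\log(1+Z_j)\le C\mu4^{-j}\le C\mu/K.$$

By (12), $R^*$ is bounded away from zero along the subsequence. $\square$
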